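# The Speed of Bayesian Social Learning Depends on the Network: Learning from Actions via Pairwise Scalar Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many multi-agent systems, an agent sees what her neighbors do but not what they believe. Huang, Strack and Tamuz showed that Bayesian agents on a strongly connected network then learn at a common exponential speed, and asked how this speed depends on the network. We show that it does depend on the network, and by the largest possible order.

For Bayesian agents, we give a learning problem with three hypotheses and $N$ identical agents in which the speed is $\Omega(N)$ on the complete network and $O(1)$ on a strongly connected network of in-degree five. The same gap occurs with two hypotheses and two kinds of agents. We also bound the speed of every equilibrium from below in terms of the largest in-degree, and our examples match the order of this bound.

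For non-Bayesian agents, we determine the exact optimal speed on every directed network with up to $F$ Byzantine agents. The optimal rule is faster than Bayesian learning by a factor $\Omega(N)$ on our slow network. Both lower bounds on speed come from replacing the belief vector by one scalar dynamic per pair of hypotheses.

## I. Introduction

Consider $N$ agents who try to identify an unknown hypothesis. In every round, each agent receives a private signal, takes an action, and observes the actions of her neighbors. An action is both a decision and the only means of communication. The *speed of learning* is the exponential rate at which the probability of a wrong action decays.

Harel, Mossel, Strack and Tamuz [1] proved that, for a fixed signal distribution, the speed of myopic Bayesian agents on the complete network stays bounded as $N$ grows. Huang, Strack and Tamuz [2] extended this to all strongly connected networks, any number of hypotheses, general utilities and forward-looking agents. They asked how the equilibrium speed depends on the structure of the network.

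Brandl [3] bounded the speed of the slowest agent under arbitrary strategies, and showed that designed strategies approach his bound on all large strongly connected networks. For two hypotheses, Liu [4] proved that mutual observation beats isolation, and found the exact speed on the complete network for symmetric binary signals. Rospuskova [5] also studies the complete network. To our knowledge, it has remained open whether two strongly connected networks on the same agents can have different equilibrium speeds.

The obstacle is that Bayesian belief vectors on an incomplete network are very hard to track. For the lower bounds on speed, we use the pairwise decomposition of Mclaughlin, Ding, Erdogmus and Su [6], who build on [7]. To avoid multi-dimensional Byzantine consensus, they run one scalar log-likelihood-ratio dynamic for each pair of hypotheses, and select the hypothesis that wins all its comparisons. Their agents exchange real numbers, and they do not consider equilibria or learning from actions. We use such scalars to certify how fast Bayesian agents must learn, without computing their beliefs.

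In the Byzantine setting, learning can stall in a small set of agents that becomes isolated when each member discards a few inputs. We show that Bayes' rule itself can do the discarding.

**Contributions.** We give two sets of results.

- **Bayesian agents.** We define explicit constants $R_1<R_2<\cdots$, where $R_1$ is the speed of an isolated agent. With identical agents and largest in-degree $\Delta$, every equilibrium has speed at least $R_{1+\lceil\Delta/2\rceil}$ (Theorem 1). We then construct, within the model of [2], networks whose speeds differ by a factor $\Omega(N)$ (Theorems 2 and 3). For identical agents, no gap can exceed $N$.
- **Non-Bayesian agents.** With up to $F$ Byzantine agents, the best speed of any protocol is exactly $R_\sigma$, where $\sigma$ is the size of the smallest source component of a reduced graph (Theorem 4).

## II. System and Threat Models

### A. System Model

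The network is a commonly known directed graph on $N$ agents. Agent $i$ observes a set $\mathcal I_i$ of other agents, and $|\mathcal I_i|$ is her in-degree. In round $t\ge1$, she receives a signal $s^i_t$ and chooses an action $a^i_t$ from a finite set.

Her *view* is the record of the past actions of $\mathcal I_i\cup\{i\}$. Her *information* consists of her view and her own signals. A strategy maps her information to a distribution over actions. Agents randomize independently.

### B. Threat Model

Faults appear only in Section VI. There, as in [6], an unknown set $\mathcal A$ of at most $F$ agents is Byzantine. These agents know the true hypothesis and all signals. They may collude, and may show different actions to different observers. The other agents are *normal*.

## III. Social Learning Problem

The truth $\theta^*$ is uniform on a set $\Theta$ of $m\ge2$ hypotheses. We write $\mathbb P_\theta$ for probability given $\theta^*=\theta$. Under $\mathbb P_\theta$, signals are independent across agents and rounds, with law $\ell(\cdot\mid\theta)$ on a finite alphabet. These $m$ laws are distinct and have full support. All agents have the same $\ell$ unless we say otherwise.

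Action $a$ yields the unobserved payoff $u(a,\theta^*)$. As in [2], each hypothesis has a unique optimal action, and these actions are distinct. We call the optimal action for $\theta$ simply $\theta$.

Bayesian agents discount payoffs by $\delta\in[0,1)$. For $\delta>0$, *equilibrium* means Nash equilibrium. For $\delta=0$, it means that every action almost surely maximizes the current expected payoff. The speed of agent $i$ is

$$\liminf_{t\to\infty}-\frac1t\log\mathbb P(a^i_t\ne\theta^*).$$

Define

$$U=\max_{a,a',\theta}|u(a,\theta)-u(a',\theta)|,\qquad \gamma=\min_{\theta,\ a\neq\theta}\big(u(\theta,\theta)-u(a,\theta)\big),\qquad K=\frac{U}{(1-\delta)\gamma}\ge1 .$$

The following lemma restates an argument of [2]. All proofs are in the appendices.

**Lemma 1.** In equilibrium, an agent almost surely plays $f$ whenever her posterior odds of $f$ against $\Theta\setminus\{f\}$ exceed $K$. Consequently, if the event $E$ and the estimator $\hat\theta$ are determined by the information of agent $i$ in round $t$, then

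$$\mathbb P_f(E,\ a^i_t\ne f)\le K\sum_{g\ne f}\mathbb P_g(E),\tag{1}$$

$$\mathbb P_f(a^i_t\ne f)\le mK\max_{g}\mathbb P_g(\hat\theta\ne g).\tag{2}$$

By (2), an agent is at least as fast as anyone she observes. On a strongly connected network all agents therefore have the same speed, which we call the speed of the equilibrium.

## IV. Pairwise Scalar Dynamics

For each ordered pair of distinct hypotheses, agent $i$ can maintain the scalar

$$r^i_t(f,g)=r^i_{t-1}(f,g)+\log\frac{\ell(s^i_t\mid f)}{\ell(s^i_t\mid g)},\qquad r^i_0(f,g)=0.$$

For an integer $k\ge1$, define

$$c_{gf}(\alpha)=-\log\sum_x\ell(x\mid g)^{1-\alpha}\ell(x\mid f)^{\alpha},\qquad R_k=\min_{g\ne f}\ \max_{\alpha\in[0,1]}\frac{c_{gf}(\alpha)}{1-\alpha+\alpha/k}.\tag{3}$$

The function $c_{gf}$ vanishes at $0$ and $1$ and is positive in between. Hence each maximum is attained in $(0,1)$, the sequence $R_k$ is strictly increasing, and $R_k\le kR_1$. The constant $R_1$ is the smallest pairwise Chernoff information, which is the speed of an isolated agent. One can read $R_k$ as the cost of a persistent wrong consensus among $k$ agents, a quantity that goes back to [1] and also appears in [4].

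**Definition 1.** Agent $i$ *rejects $g$ at level $k$* in round $t$ if $r^i_t(f,g)>(1-1/k)R_k\,t$ for some $f\ne g$.

Rejection depends only on the agent's own signals. Linear thresholds on pairwise log-likelihood ratios are also used in [3]. Ours balances one false rejection against $k$ missed ones.

**Lemma 2.** At level $k$ and in round $t$, for all $f\neq g$,

$$\mathbb P_g(i\text{ rejects }g)\le me^{-R_kt},\qquad \mathbb P_f(i\text{ does not reject }g)\le e^{-R_kt/k}.$$

## V. Bayesian Learning: Dependence on the Network

**Theorem 1.** Suppose that the network is strongly connected, and that some agent with signal law $\ell$ observes $\Delta\ge1$ other agents with law $\ell$. The remaining agents may have other laws. Then every equilibrium has speed at least $R_{1+\lceil\Delta/2\rceil}$.

**Remark 1.** Since $R_2>R_1$, two or more identical agents always beat isolation. This extends the corresponding conclusion of [4] to any number of hypotheses, on every strongly connected network.

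Theorem 1 counts only the direct neighbors of a single agent. One might expect the rest of a large network to contribute as well. The next construction shows that its contribution can be limited to a constant factor.

**Payoffs.** Let $\Theta=\mathbb Z_3$. An agent may guess a hypothesis or abstain, as in classification with a reject option [9]. A correct guess pays $1$, abstention pays $0$, and a wrong guess pays $-B$, where $B>(1+\delta)/(1-\delta)$. Thus $K=(1+B)/(1-\delta)$.

**Signals.** There are six signals, $\mathrm{yes}_\theta$ and $\mathrm{no}_\theta$ for $\theta\in\mathbb Z_3$. Under $\theta$, their probabilities are as follows.

| Signal | $\mathrm{yes}_\theta$ | $\mathrm{yes}_{\theta'}$, each $\theta'\ne\theta$ | $\mathrm{no}_{\theta'}$, each $\theta'\ne\theta$ | $\mathrm{no}_\theta$ |
|---|---|---|---|---|
| Probability | $1-4\epsilon-\zeta$ | $\epsilon$ | $\epsilon$ | $\zeta$ |

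**Assumption 1.** $0<\epsilon\le(60K)^{-2}$ and $0<\zeta\le\epsilon\,4^{-N}$.

We treat $\epsilon$ as a constant independent of $N$. A "no" signal almost excludes one hypothesis and leaves the other two tied.

**Network.** For $L\ge2$, let $b_0,b_1,b_2$ be the standard basis of $\mathbb Z_L^3$. The *honeycomb* $\mathcal H_L$ has as vertices the $2L^2$ points of $\mathbb Z_L^3$ with coordinate sum $0$ or $1$. Each $x$ of sum $0$ is joined to $x+b_0$, $x+b_1$ and $x+b_2$. This graph is connected and 3-regular.

The network $G(L,d)$ has one agent $(v,e,j)$ for each vertex $v$, each edge $e$ at $v$, and each $j\in\{1,\dots,d\}$. The $3d$ agents at $v$ form a sub-network. Each of them observes every other agent $(v',e',j')$ whose edge $e'$ is incident to $v$. All members of a sub-network thus have the same view, which covers $6d$ agents. The network is strongly connected, has $N=6dL^2$ agents, and has in-degree $6d-1$.

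**Definition 2.** An equilibrium is *symmetric* if the joint law of the truth, the signals and the actions is invariant under the automorphisms of $\mathcal H_L$, and under the simultaneous cyclic relabeling of hypotheses, signals and guesses.

**Theorem 2.** Fix $\delta\in[0,1)$, $L\ge 2$ and $d\ge1$, and suppose that Assumption 1 holds.

1. The network $G(L,d)$ has a symmetric equilibrium. The speed of every symmetric equilibrium lies between $3d\epsilon/8$ and $18d\log(1/\epsilon)$.
2. On the complete network with the same agents, every equilibrium has speed at least $N\epsilon/16$.
3. If $\delta=0$, $B$ is irrational, and $\epsilon,\zeta$ are rational, then all equilibria on $G(L,d)$ induce the same play and are symmetric.

**Remark 2.** For $d=1$, the two speeds differ by a factor $\Omega(N)$. This order is the largest possible, because Theorems 1 and 4 place every equilibrium speed of identical agents in $[R_1,NR_1]$. For general $d$, the speed is $\Theta(d)$ however large $N$ is, so the dependence on the in-degree in Theorem 1 has the right order.

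There is no conflict with the bounds in [2], [3], since $\zeta$ shrinks with $N$. Our upper bound needs only $\zeta\le\epsilon$. For any fixed $\zeta\le\epsilon4^{-k}$, the same proof gives a gap $\Omega(k)$ for $d=1$ and all large $N$.

**Remark 3.** The slow event occurs on one hexagon of $\mathcal H_L$. Each of its six sub-networks sees three groups that persistently make three different guesses. By symmetry this evidence cancels exactly, including the evidence from the rest of the network. An agent who receives a "no" signal would abstain, so a persistent guess on the hexagon carries no hidden strong evidence. Outside the hexagon, nobody sees any disagreement.

If agents may differ, two hypotheses suffice and abstention is unnecessary. Let $\Theta=\mathbb Z_2$ and $u(a,\theta)=\mathbf 1\{a=\theta\}$ for $a\in\mathbb Z_2$, so that $K=1/(1-\delta)$. Take a cycle with $L\ge3$ vertices, and place $N=3L$ agents on it as follows.

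- For each vertex $v$ and each edge $e$ at $v$, there is an *ordinary* agent $(v,e)$. Under $\theta$, she receives $\mathrm{yes}_{1-\theta}$ with probability $\epsilon$, and $\mathrm{yes}_\theta$ otherwise.
- For each edge there is an *expert*. Under $\theta$, she receives $\mathrm{yes}_{1-\theta}$, $\mathrm{no}_{1-\theta}$ and $\mathrm{no}_\theta$ with probabilities $\epsilon$, $\epsilon$ and $\zeta$, and $\mathrm{yes}_\theta$ otherwise.

The two ordinary agents at $v$ observe each other and the experts on both edges at $v$. The expert on $e=\{v,v'\}$ observes $(v,e)$ and $(v',e)$. This network is strongly connected. Symmetry is defined as before, with the cycle in place of $\mathcal H_L$.

**Theorem 3.** Suppose that Assumption 1 holds. This network has a symmetric equilibrium, and every symmetric equilibrium has speed at most $5\log(1/\epsilon)$. On the complete network with the same agents, every equilibrium has speed at least $N\epsilon/48$.

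**Remark 4 (Scope).** Both slow networks are directed, and the proofs use exact symmetry. Outside part 3 of Theorem 2, we do not exclude faster asymmetric equilibria. We make no claim of a gap for undirected networks, or for identical agents with two hypotheses.

## VI. Non-Bayesian Learning: Byzantine Resilience

Now a designer chooses the strategies, and up to $F$ agents are Byzantine. Let $e_t$ be the supremum of $\mathbb P_\theta(a^i_t\ne\theta)$ over hypotheses, Byzantine sets, their behaviors, and normal agents $i$. The *speed of the protocol* is $\liminf_t-\frac1t\log e_t$.

**Definition 3.** A nonempty set $S$ of agents is *closed* if there is a set $\mathcal A$ disjoint from $S$, with $|\mathcal A|\le F$, such that $|\mathcal I_i\setminus(S\cup\mathcal A)|\le F$ for all $i\in S$. Let $\sigma$ be the smallest size of a closed set.

Equivalently, $\sigma$ is the smallest size of a source component of a reduced graph in the sense of [8], [6].

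Algorithm 1 runs one binary dynamic per hypothesis, driven by the pairwise scalars. Its rule of acting on more than $F$ concurring neighbors is that of certified propagation [10]. Learning by elimination also appears in [11]. Here the messages must be encoded so that an agent who supports only her current choice plays it in every round.

> **Algorithm 1: Learning from actions, at normal agent $i$**
>
> The agent keeps a current choice $g_i\in\Theta$, initially arbitrary, and a set $W_i\subseteq\Theta$ of supported hypotheses.
>
> A *sweep* consists of $m$ rounds, indexed by $\theta\in\Theta$. In round $\theta$:
> - If $\theta\in W_i$, play $\theta$. Otherwise play a hypothesis other than $\theta$, choosing $g_i$ if $g_i\ne\theta$.
> - If more than $F$ agents of $\mathcal I_i$ did not play $\theta$, delete $\theta$ from $W_i$.
>
> Repeat the following *block* of $2\sigma m$ rounds.
> 1. Let $Z_i$ be the set of hypotheses that $i$ does not reject at level $\sigma$ in the first round of the block.
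> 2. Set $W_i\gets\{g_i\}\cap Z_i$, and run $\sigma$ sweeps.
> 3. If $W_i=\emptyset$, set $W_i\gets Z_i$. In either case, run $\sigma$ more sweeps.
> 4. If $W_i$ has exactly one element, make it the new $g_i$.

**Theorem 4.** On every directed network and for every $F\ge0$, Algorithm 1 satisfies $e_t\le Ce^{-R_\sigma t}$, where $C$ does not depend on $t$. No protocol has speed greater than $R_\sigma$, even if each Byzantine agent must show the same action to all observers.

**Remark 5.** On the complete network, $\sigma=\max\{1,N-2F\}$. On a strongly connected network with $F=0$, we have $\sigma=N$. In the setting of Theorem 2, Algorithm 1 with $F=0$ therefore has speed $R_N\ge N\epsilon/8$ on $G(L,1)$, where Bayesian agents have speed $O(1)$.

The $18d$ agents on a hexagon of $G(L,d)$ form a closed set for $F=d$. Thus Bayesian agents with no faults can stall on the same set that traps every protocol designed for $d$ Byzantine agents.

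## References

[1] M. Harel, E. Mossel, P. Strack and O. Tamuz. Rational groupthink. *Quarterly Journal of Economics*, 136(1), 2021.

[2] W. Huang, P. Strack and O. Tamuz. Learning in repeated interactions on networks. *Econometrica*, 92(1):1–27, 2024.

[3] F. Brandl. The social learning barrier. arXiv:2504.12136, 2025.

[4] S. L. Liu. Faster than autarky. arXiv:2612.00118, 2026.

[5] O. Rospuskova. Learning faster by watching others. arXiv:2612.04712, 2026.

[6] C. Mclaughlin, M. Ding, D. Erdogmus and L. Su. Network fault-tolerant and Byzantine-resilient social learning via collaborative hierarchical non-Bayesian learning. arXiv:2307.14952, 2023.

[7] L. Su and N. H. Vaidya. Defending non-Bayesian learning against adversarial attacks. *Distributed Computing*, 32, 2019.

[8] N. H. Vaidya, L. Tseng and G. Liang. Iterative approximate Byzantine consensus in arbitrary directed graphs. *PODC*, 2012.

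[9] C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory*, 16(1), 1970.

[10] C.-Y. Koo. Broadcast in radio networks tolerating Byzantine adversarial behavior. *PODC*, 2004.

[11] A. Mitra, J. A. Richards and S. Sundaram. A new approach to distributed hypothesis testing and non-Bayesian learning: Improved learning rate and Byzantine resilience. *IEEE Transactions on Automatic Control*, 66(9), 2021.

[12] J. Nash. Non-cooperative games. *Annals of Mathematics*, 54(2), 1951.

[13] I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the AMS*, 3(1), 1952.

## Appendix A. Pairwise Dynamics and Fast Learning

### A. Proof of Lemma 1

Consider information of positive probability at which $f$ has posterior $p$, and suppose that the agent plays some $a\ne f$ with positive probability. Whenever this happens, let her instead play $f$ from then on. Her continuation payoff, normalized by $1-\delta$, changes by at least $p(1-\delta)\gamma-(1-p)U$. In equilibrium this is not positive, so $p\le K(1-p)$.

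Her randomization is independent of $\theta^*$ given her information. Summing over the values of her information in $E$ therefore gives (1). Applying (1) to $E=\{\hat\theta=f\}$ gives

$$\mathbb P_f(a^i_t\ne f)\le\mathbb P_f(\hat\theta\ne f)+K\sum_{g\ne f}\mathbb P_g(\hat\theta=f),$$

which implies (2). $\square$

### B. Proof of Lemma 2

Write $R=R_k$ and $\lambda=(1-1/k)R$. For the pair $(g,f)$, let $\alpha$ attain the maximum in (3), and put $c=c_{gf}(\alpha)$. Then $c\ge R(1-\alpha+\alpha/k)=R-\alpha\lambda$.

For $r=r^i_t(f,g)$, we have $\mathbb E_ge^{\alpha r}=\mathbb E_fe^{-(1-\alpha)r}=e^{-ct}$. Markov's inequality gives

$$\mathbb P_g(r>\lambda t)\le e^{-(c+\alpha\lambda)t}\le e^{-Rt},$$

$$\mathbb P_f(r\le\lambda t)\le e^{-(c-(1-\alpha)\lambda)t}\le e^{-(R-\lambda)t}=e^{-Rt/k}.$$

A union bound over $f$ in the first line completes the proof. $\square$

### C. Proof of Theorem 1

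Let $i$ be the given agent, let $k=1+\lceil\Delta/2\rceil$, and let $R=R_k$. All rejections are at level $k$ in round $t$.

In round $t+1$, agent $i$ can form the following estimator $\hat\theta$. If she left exactly one hypothesis unrejected, she outputs it. Otherwise she outputs the hypothesis played in round $t$ by a strict majority of the $\Delta$ given neighbors, or a default if there is none.

Fix the truth $f$. Call an agent *undecided* if she fails to reject some $g\ne f$. These events are independent across agents. By Lemma 2, each has probability at most $me^{-Rt/k}$. For each of the $\Delta$ neighbors $j$, inequality (1) and Lemma 2 give

$$\mathbb P_f(j\text{ is not undecided},\ a^j_t\ne f)\le K\sum_{g\ne f}\mathbb P_g(j\text{ rejects }g)\le Km^2e^{-Rt}.$$

If $\hat\theta\ne f$, then either $i$ rejects $f$, or $i$ is undecided and at least $k-1$ of these neighbors did not play $f$. In the second case, either one of the events just bounded occurs, or $i$ and $k-1$ neighbors are all undecided. Hence

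$$\mathbb P_f(\hat\theta\ne f)\le\big(m+\Delta Km^2+2^\Delta m^k\big)e^{-Rt}.$$

By (2), agent $i$ has speed at least $R$. By strong connectivity, so does every agent. $\square$

## Appendix B. Slow Networks

We use a standard factorization [1], [3]. Fix an infinite action history $h$. Suppose that agent $i$ receives signals drawn under $\theta$, and is shown the actions that $h$ prescribes for $\mathcal I_i$. Let $\psi^i_\theta(t)$ be the probability that she reproduces her own actions in $h$ through round $t$. Independence gives

$$\mathbb P_\theta(\text{play follows }h\text{ through round }t)=\prod_i\psi^i_\theta(t).\tag{4}$$

Moreover,

$$\psi^i_\theta(t)\ge\mathbb P_\theta(\text{all of }\mathcal I_i\cup\{i\}\text{ follow }h\text{ through round }t).\tag{5}$$

### A. Proof of Theorem 2

**Lower bounds.** For $f\ne g$, the signal $\mathrm{no}_g$ has probability $\epsilon$ under $f$ and $\zeta$ under $g$. Let $2\le k\le N$ and $\alpha=1-1/k$. Applying the weighted AM–GM inequality to all other signals gives

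$$e^{-c_{gf}(\alpha)}\le1-\alpha\epsilon+\epsilon(\zeta/\epsilon)^{1/k}\le1-\epsilon/4 .$$

Since $1-\alpha+\alpha/k\le2/k$, we obtain

$$R_k\ge k\epsilon/8\qquad(2\le k\le N).\tag{6}$$

Theorem 1 with $\Delta=6d-1$ gives the lower bound in part 1. With $\Delta=N-1$, it gives part 2.

**Existence and uniqueness.** For $\delta=0$, define strategies round by round and break ties uniformly at random. This equilibrium is symmetric.

Under the conditions of part 3, guessing $\theta$ beats abstaining exactly when the posterior of $\theta$ exceeds $B/(1+B)$. This threshold is irrational and greater than $1/2$. By induction on $t$, all posteriors are rational and each optimal action is unique. This proves part 3.

For $\delta>0$, we use Nash's symmetrization argument [12]. Pure strategies form a compact metrizable space on which payoffs are continuous. Mixed profiles therefore form a compact convex set in the weak-* topology. The finite symmetry group acts affinely on this set, and the invariant profiles form a nonempty compact convex subset.

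The best responses to an invariant profile form a nonempty convex set preserved by the group. Averaging over the group shows that this set contains an invariant profile. By [13], a correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point. Applying this to invariant best responses gives an invariant equilibrium. By perfect recall, it is equivalent to one in the strategies of Section II.

It remains to prove the upper bound. Fix a symmetric equilibrium.

**Step 1: Acting from a uniform belief.** Suppose that an agent's belief just before her current signal is uniform. We claim that

$$\text{she guesses }\theta\text{ if and only if the signal is }\mathrm{yes}_\theta.\tag{7}$$

After $\mathrm{yes}_\theta$, her odds of $\theta$ are at least $(1-5\epsilon)/(2\epsilon)>K$, so Lemma 1 applies. After any other signal, the posterior of $\theta$ is at most $1/2$. Guessing $\theta$ then gives a normalized continuation payoff of at most $(1-\delta)(1-B)/2+\delta<0$, whereas abstaining forever gives $0$. This proves (7).

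**Step 2: The history.** The vertices

$$0,\quad b_0,\quad b_0-b_1,\quad b_0-b_1+b_2,\quad b_2-b_1,\quad b_2$$

form a hexagon in $\mathcal H_L$. Color its edges alternately $1$ and $2$, and color every other edge $0$. Write $\chi(e)$ for the color of $e$. Let $h$ be the history in which each agent $(v,e,j)$ guesses $\chi(e)$ in every round.

Call the $18d$ agents at the vertices of the hexagon *inner*, and the others *outer*. Each vertex of the hexagon has one edge of each color. Every other vertex has three edges of color $0$. Thus, under $h$, an outer agent sees only the action $0$.

**Step 3: Outer agents.** We show that $\inf_t\psi^i_0(t)>0$ for each outer agent $i$.

Define the *coarse signal* to be $\theta$ when the signal is $\mathrm{yes}_\theta$, and "abstain" when it is a "no". By (7), an agent's first action equals her first coarse signal. In round $t\ge2$, every agent therefore knows $6d-1+t$ independent coarse signals.

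For the laws $p,q$ of the coarse signal under two distinct hypotheses,

$$\sum_x\sqrt{p(x)q(x)}\le2\sqrt\epsilon+4\epsilon\le\beta:=3\sqrt\epsilon\le\frac1{20K}.$$

So the maximum-likelihood estimator from $n$ coarse signals errs with probability at most $2\beta^n$. By (2), every agent errs in round $t\ge2$ with probability at most $6K\beta^{6d-1+t}$.

Under $\mathbb P_0$, the probability that all $6d$ agents in the view of $i$ play $0$ forever is therefore at least

$$(1-5\epsilon)^{6d}-36dK\,\frac{\beta^{6d+1}}{1-\beta}\ \ge\ 2^{-6d}-2d\cdot20^{-6d}\ >\ 0 .$$

The claim follows from (5).

**Step 4: Inner agents.** Let $v$ be a vertex of the hexagon. Let $E^v_t$ be the event that the $6d$ agents seen from $v$ follow $h$ through round $t$.

The graph $\mathcal H_L$ is vertex-transitive, through the translations of sum zero and the map $x\mapsto b_0-x$. Coordinate permutations fix the vertex $0$ and permute its three edges arbitrarily. Hence some automorphism fixes $v$ and sends its edge of color $a$ to its edge of color $a+1$, for each $a\in\mathbb Z_3$. Combined with the relabeling $\theta\mapsto\theta+1$, this automorphism maps $E^v_t$ to itself. By symmetry,

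$$\mathbb P_0(E^v_t)=\mathbb P_1(E^v_t)=\mathbb P_2(E^v_t).\tag{8}$$

We now prove the following statement by induction on $t$, simultaneously for all inner agents $i=(v,e,j)$:

> When shown $h$, agent $i$ follows $h$ through round $t$ if and only if her first $t$ signals all equal $\mathrm{yes}_{\chi(e)}$.

The statement is vacuous for $t=0$. Assume it for $t-1$. By (4) and Step 3, play follows $h$ through round $t-1$ with positive probability. So $E^v_{t-1}$ has positive probability.

This event specifies the view of $i$. By the induction hypothesis, it also determines her past signals. Her information just before her signal in round $t$ is therefore exactly $E^v_{t-1}$. By (8), her belief is uniform. By (7), she guesses $\chi(e)$ if and only if she receives $\mathrm{yes}_{\chi(e)}$. This completes the induction.

Each "yes" signal has probability at least $\epsilon$ under $\mathbb P_0$. Hence $\psi^i_0(t)\ge\epsilon^t$ for every inner agent.

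**Step 5: Conclusion.** By (4) and Steps 3 and 4, there is $c>0$ such that, for all $t$,

$$\mathbb P_0(\text{play follows }h\text{ through round }t)\ge c\,\epsilon^{18dt}.$$

On this event, the agents on edges of color $1$ are wrong in round $t$. Their speed, which is the speed of the equilibrium, is at most $18d\log(1/\epsilon)$. $\square$

### B. Proof of Theorem 3

Existence follows as above. Inequality (6) holds for the experts' law, by the same computation. On the complete network, an expert observes $L-1$ other experts. Theorem 1 then gives speed at least $L\epsilon/16=N\epsilon/48$.

Now fix a symmetric equilibrium on the cyclic network. Both signal laws satisfy $\sum_x\sqrt{\ell(x\mid0)\ell(x\mid1)}\le\beta=3\sqrt\epsilon$. Apply (2) to the maximum-likelihood estimator from an agent's own signals. It shows that she errs in round $t$ with probability at most $2K\beta^t$. Every view covers at most four agents. Hence, for every $i$ and $\theta$,

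$$\mathbb P_\theta(\text{all of }\mathcal I_i\cup\{i\}\text{ play }\theta\text{ forever})\ge1-\frac{8K\beta}{1-\beta}\ge\frac12.\tag{9}$$

Color one edge $e^*$ with $1$, and all others with $0$. Let $h$ be the history in which every agent always plays the color of her edge. There are three cases.

*The four ordinary agents at the endpoints of $e^*$.* From a uniform belief, an ordinary agent follows her signal, by Lemma 1. The reflection of the cycle about an endpoint, combined with exchanging the two hypotheses, preserves the view at that endpoint. The induction of Step 4 therefore gives $\psi^i_0(t)\ge\epsilon^t$. The positivity it needs for the other agents is supplied by the next two cases.

*The expert on $e^*$.* Under $h$, she sees only the action $1$. Fix her own actions to be $1$, and let $q_\theta$ be the probability under $\theta$ that her neighbors then play $1$ through round $t-1$. We have $q_0\le1$, and (9) gives $q_1\ge1/2$. If all her signals are $\mathrm{yes}_1$, her odds of hypothesis $1$ in round $t$ are

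$$\Big(\frac{1-2\epsilon-\zeta}{\epsilon}\Big)^t\,\frac{q_1}{q_0}\ge\frac{1-3\epsilon}{2\epsilon}>K.$$

By Lemma 1 and induction, she keeps playing $1$. Thus $\psi^i_0(t)\ge\epsilon^t$.

*All other agents.* Under $h$, they see only the action $0$. By (5) and (9), $\psi^i_0(t)\ge1/2$.

By (4), play follows $h$ through round $t$ with $\mathbb P_0$-probability at least $2^{-N}\epsilon^{5t}$. The expert on $e^*$ is wrong on this event. $\square$

## Appendix C. Byzantine Resilience

Throughout, $R=R_\sigma$.

### A. Proof of Theorem 4: The Algorithm

Let $f$ be the truth. Call a block *good* if, in its first round $t_0$, no agent's signals reject $f$, and each $g\ne f$ is left unrejected by the signals of fewer than $\sigma$ agents. This event does not depend on the adversary. By Lemma 2 and independence, a block fails to be good with probability at most $m(N+2^N)e^{-Rt_0}$.

Consider a good block and a hypothesis $g\ne f$. Let $S$ be the current set of normal agents with $g\in W_i$. Since $W_i\subseteq Z_i$, we always have $|S|<\sigma$.

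If $S$ is nonempty, it is therefore not closed. Some member of $S$ then observes more than $F$ normal agents outside $S$. None of them plays $g$ in round $g$ of the sweep, so this member deletes $g$. Thus $S$ is empty after $\sigma$ sweeps, in both line 2 and line 3.

After line 2, every normal agent has $W_i\subseteq\{f\}$. When the sweeps of line 3 begin, every normal agent therefore supports $f$. Only Byzantine agents can then fail to play $f$ in round $f$, so no normal agent deletes $f$. The block ends with $g_i=f$ for all normal $i$.

If the next block is also good, every normal agent keeps $W_i=\{f\}$ throughout it and plays $f$ in every round. For $t>4\sigma m$, an error in round $t$ thus requires that the current or the previous block is not good. Hence

$$e_t\le2m(N+2^N)e^{-R(t-4\sigma m)} .$$

This bound is trivial for smaller $t$. $\square$

### B. Proof of Theorem 4: The Converse

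Suppose that a protocol satisfies $e_t\le Ce^{-\rho t}$ for all $t$, with $\rho>R$. We derive a contradiction. Following [3], we fix one history of positive probability and study each agent's first departure from it.

**A tilted signal law.** Let $(g,f)$ and $\alpha\in(0,1)$ attain (3) for $k=\sigma$. Put

$$Q(x)=e^{c_{gf}(\alpha)}\,\ell(x\mid g)^{1-\alpha}\ell(x\mid f)^\alpha,\qquad\lambda=(1-1/\sigma)R .$$

The function $\alpha'\mapsto c_{gf}(\alpha')-(R-\alpha'\lambda)$ attains its maximum value $0$ at $\alpha$. Differentiating gives $\mathbb E_Q\log\frac{\ell(x\mid f)}{\ell(x\mid g)}=\lambda$. Therefore

$$D_{KL}\big(Q\,\|\,\ell(\cdot\mid g)\big)=c_{gf}(\alpha)+\alpha\lambda=R,\qquad D_{KL}\big(Q\,\|\,\ell(\cdot\mid f)\big)=R-\lambda=R/\sigma.\tag{10}$$

**A reference history.** Consider the execution under $g$ with no faults. Errors are summable, so almost surely all agents eventually play $g$ forever. There are countably many such histories. One of them, $h$, therefore has probability $p>0$. Take $T$ large enough that $h$ prescribes $g$ after round $T$, and $NC\sum_{t>T}e^{-\rho t}\le p/2$.

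Let $S$ be a closed set of size $\sigma$, with $\mathcal A$ as in Definition 3. For $i\in S$, put $O_i=\mathcal I_i\setminus(S\cup\mathcal A)$. Let $z$ be any action sequence for $O_i$ that agrees with $h$ through round $T$. Let $\tau_i(z)$ be the first round in which $i$ departs from $h$, when $O_i$ shows $z$ and her other neighbors show $h$.

**Late departures are rare under $g$.** Since $|O_i|\le F$, there is an execution in which $O_i$ is Byzantine and broadcasts $z$. In it, the normal agents follow $h$ through round $T$ with probability at least $p$. They therefore follow $h$ forever with probability at least $p/2$.

By the factorization (4), agent $i$ errs in round $t>T$ of this execution with probability at least $(p/2)\,\mathbb P_g(\tau_i(z)=t)$. Hence

$$\mathbb P_g(\tau_i(z)=t)\le(2C/p)e^{-\rho t}\qquad(t>T).\tag{11}$$

**They remain rare under $Q$.** Under a new law $\mathbb P'$, draw the signals of $i$ from $\ell(\cdot\mid g)$ through round $T$, and from $Q$ afterwards. Then $\mathbb P'(\tau_i(z)>T)\ge p$.

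Fix $\rho'\in(R,\rho)$. By (10) and the strong law of large numbers, there is a constant $b$, independent of $T$, such that the event

$$J=\Big\{\sum_{n=T+1}^{t}\log\frac{Q(s^i_n)}{\ell(s^i_n\mid g)}\le\rho'(t-T)+b\ \text{ for all }t>T\Big\}$$

has $\mathbb P'(J)\ge1-p/4$. The event $\{\tau_i(z)=t\}$ is determined by round $t$. A change of measure and (11) give

$$\mathbb P'(T<\tau_i(z)<\infty,\ J)\le\frac{2C}{p}\sum_{t>T}e^{\rho'(t-T)+b-\rho t}=O(e^{-\rho T}).$$

Increase $T$ until this is at most $p/4$. Then $\mathbb P'(\tau_i(z)=\infty)\ge p/2$ for every $i\in S$ and every $z$ as above.

**A persistent wrong consensus under $f$.** Fix $\eta>0$. By (10), the log-likelihood ratio of the first $t$ signals, of $\mathbb P'$ against $\mathbb P_f$, is at most $(R/\sigma+\eta)t$ with $\mathbb P'$-probability tending to one. This event does not involve $z$. Thus, for all large $t$ and uniformly in $z$,

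$$\mathbb P_f(\tau_i(z)>t)\ge(p/4)\,e^{-(R/\sigma+\eta)t}.\tag{12}$$

Finally, let the truth be $f$, and let $\mathcal A$ be Byzantine and broadcast its actions in $h$. Consider the actions that the agents outside $S\cup\mathcal A$ would take if $S\cup\mathcal A$ followed $h$. These actions are independent of the signals and randomization of $S$. By full support, they agree with $h$ through round $T$ with some probability $p'>0$.

Condition on these actions, and apply (12) independently to the $\sigma$ members of $S$. For all large $t$, every member of $S$ plays $g$ in round $t$ with probability at least

$$p'(p/4)^\sigma e^{-(R+\sigma\eta)t}.$$

For $\eta<(\rho-R)/\sigma$, this contradicts $e_t\le Ce^{-\rho t}$. $\square$
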